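\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Dpo}{\Delta^{(1)}}
\newcommand{\eps}{\epsilon}
\newcommand{\crit}{\mathrm{crit}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}

\begin{document}

\title{A Short Proof of Approximability for the\\
Multi-Parameter Persistence Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernels make persistent homology available to standard learning algorithms.
Corbet, Fugacci, Kerber, Landi and Wang defined a kernel for bi-filtrations as
a weighted integral over slices and showed that it can be approximated in
polynomial time. We give a short proof of their theorem. The weight in the
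integrand exactly offsets the instability of almost horizontal and almost
vertical slices, so a single Riemann sum suffices. The proof also lowers the
running time from $O(n^{80+k}\eps^{-40})$ to $O(n^{8+k}\eps^{-4})$, where $n$ is
the input size, $\eps$ is the error, and $O(n^k)$ is the cost of evaluating the
underlying one-parameter feature map.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Topological data analysis describes a data set by following its components,
tunnels and voids across scales. With one scale parameter, the outcome is a
persistence diagram. Feature maps such as that of Reininghaus et
al.~\cite{RHBK} send diagrams to a Hilbert space, where kernel methods apply.

Many data sets carry several parameters, and then no complete analogue of the
diagram exists~\cite{CZ}. One can still restrict the data to a line of positive
slope, called a \emph{slice}. Corbet, Fugacci, Kerber, Landi and
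Wang~\cite{CFKLW} obtained a kernel for two parameters by applying a feature map
on every slice and integrating. Its stability follows quickly from the
definition. The main work in their paper is the proof that the kernel can be
approximated in polynomial time~\cite[Thm.~5]{CFKLW}. That proof refines a
subdivision repeatedly, using interval arithmetic. It sorts the cells into four
classes by means of two thresholds, and it takes nine lemmas.

\paragraph{Our contribution}
We prove the approximation theorem with one lemma and one grid, estimating all
cells in the same way. The kernel is an integral over pairs of points $p<q$,
each of which spans a slice $\ell$ of weight $\hat\ell$. Two kinds of pairs
are cut out and measured separately in~\cite{CFKLW}, and neither needs to be.
\begin{itemize}
\item If $\ell$ is almost parallel to an axis, its persistence diagram amplifies
a perturbation of $\ell$ by a factor $\hat\ell^{-2}$. But the integrand is a
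product of \emph{two} feature maps, so it contains the factor $\hat\ell^{2}$.
\item If $p$ is close to $q$, the direction of $\ell$ amplifies a perturbation
of these points by a factor $1/\norm{q-p}$. But this function is integrable.
\end{itemize}
The only outside result in the proof is the stability theorem for
one-parameter persistence diagrams.

Our hypotheses on the feature map are those of~\cite{CFKLW}. One point about
the input needs care. The kernel depends on a bounding box $R$. The statement
in~\cite{CFKLW} does not mention where the critical points of the input lie, but
its proof uses an estimate that holds when they lie in $R$ and fails when they
are far away. We allow arbitrary critical points and state the running time in
terms of their extent $\rho$, which equals $1$ when they lie in $R$.
Appendix~\ref{sec:appendix} shows that some dependence on $\rho$ is unavoidable
for deterministic algorithms that treat the feature map as a black box, as
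theirs and ours do. It also removes the dependence for the scale-space feature
map and, using randomization, for all feature maps. The main proof does not use
the appendix.

\paragraph{Related work}
The kernel, the use of a uniform grid, and the idea of varying the weight, the
diagram and the evaluation point one at a time all come from~\cite{CFKLW}. We
know of no other proof of their theorem. Landi~\cite[Thm.~2]{Landi} bounded the
bottleneck distance between two slices by an expression with the product of
their weights in the denominator. We derive the version we need from the
standard formula for the \emph{push} of a point onto a line; see Lesnick and
Wright~\cite{LW}.

The closest argument is that of Kerber and Nigmetov~\cite{KN}, who simplified
the approximation of the matching distance by Biasotti et al.~\cite{BCFG}. They
also bound the motion of pushes, apply the stability theorem, and let the weight
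cancel a denominator, and their running time also depends on the extent of the
input. Their cancellation rescales each slice by its weight, which is possible
because the bottleneck distance is homogeneous. A general feature map is not
homogeneous, and we use the second weight factor of the kernel instead.

\section{Preliminaries}
\label{sec:preliminaries}

We recall the setting of~\cite{CFKLW}. Running times count comparisons,
arithmetic operations and square roots of real numbers.

\paragraph{Mono-filtrations}
A \emph{mono-filtration} $\Z$ of a finite simplicial complex gives each simplex
$\sigma$ a \emph{critical value} $\alpha_\sigma\in\R$, in such a way that
$\Z(\lambda):=\{\sigma\mid\alpha_\sigma\le\lambda\}$ is a subcomplex for all
$\lambda$. Its \emph{size} is the number of simplices.

\paragraph{Bi-filtrations and slices}
Both $\le$ and $<$ are understood coordinatewise on $\R^2$. A
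\emph{bi-filtration} $\X$ gives each simplex $\sigma$ a finite non-empty set
$\crit(\sigma)\subset\R^2$ of \emph{critical points}, in such a way that
\[
\X(x):=\{\sigma\mid c\le x\text{ for some }c\in\crit(\sigma)\}
\]
is a subcomplex for all $x\in\R^2$. Its \emph{size} is
$\sum_\sigma|\crit(\sigma)|$.

A line $\ell$ of positive finite slope has a unique parameterization
$b+\lambda a$ with $a>0$, $\norm{a}=1$ and $b_1+b_2=0$. Its \emph{weight} is
$\hat\ell:=\min\{a_1,a_2\}$. The \emph{slice}
$\X_\ell(\lambda):=\X(b+\lambda a)$ is a mono-filtration whose size does not
exceed that of $\X$.

\paragraph{Stability of persistent homology}
Persistence diagrams are taken over a fixed field, and they include the points
with infinite death time. We write $d_B(\Z,\Z')$ for the bottleneck distance
between the diagrams of $\Z$ and $\Z'$. The stability theorem~\cite{CEH,CEM}
says that two mono-filtrations of the same complex, with critical values
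$\alpha_\sigma$ and $\alpha'_\sigma$, satisfy
\begin{equation}
\label{eqn:stability}
d_B(\Z,\Z')\le\max_\sigma|\alpha_\sigma-\alpha'_\sigma|.
\end{equation}

\paragraph{Feature maps for mono-filtrations}
Let $\Dpo:=\{x\in\R^2\mid x_1<x_2\}$. A \emph{feature map} $\phi$ sends each
mono-filtration $\Z$ to a function $\phi_\Z\in L^2(\Dpo)$. We call $\phi$
\emph{admissible} if there are constants $v>0$ and $k\ge1$ such that the
following hold for all $\Z,\Z'$ of size at most $n$ and all $x,x'\in\Dpo$:
\begin{itemize}
\item \emph{Absolute boundedness:} $0\le\phi_\Z(x)\le vn$.
\item \emph{Lipschitz property:}
$|\phi_\Z(x)-\phi_\Z(x')|\le vn\norm{x-x'}$.
\item \emph{Internal stability:}
$|\phi_\Z(x)-\phi_{\Z'}(x)|\le vn\,d_B(\Z,\Z')$.
\item \emph{Efficiency:} $\phi_\Z(x)$ can be evaluated in time $O(n^k)$.
\end{itemize}
These are the four conditions of~\cite{CFKLW}, with $v$ the largest of the
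constants $v_1,v_2,v_3$ used there.

\section{The feature map for bi-filtrations}
\label{sec:definition}

As in~\cite[Sec.~5]{CFKLW}, the bounding box is $R=[0,1]^2$. Let
\[
\Omega:=\{(p,q)\in R\times R\mid p<q\},
\]
equipped with the Lebesgue measure $\mu$. For $(p,q)\in\Omega$, let $\ell$ be
the line through $p$ and $q$. Its direction is $a=(q-p)/\norm{q-p}$, and we write
$p=b+\lambda_pa$ and $q=b+\lambda_qa$. The feature map and the kernel
of~\cite{CFKLW} are
\[
\Phi_\X(p,q):=\hat\ell\cdot\phi_{\X_\ell}(\lambda_p,\lambda_q),
\qquad
\langle\X,\Y\rangle_\Phi:=\int_\Omega\Phi_\X\Phi_\Y\,d\mu,
\]
with $\Phi_\X=0$ outside $\Omega$.

We express the ingredients in terms of $p$, $q$ and $a$. Adding the two
coordinates of $p=b+\lambda_pa$, and likewise for $q$, gives
\begin{equation}
\label{eqn:lambda}
\lambda_p=\frac{p_1+p_2}{a_1+a_2},\qquad
\lambda_q=\frac{q_1+q_2}{a_1+a_2}.
\end{equation}
Since $b+\lambda a=p+(\lambda-\lambda_p)a$, we have $c\le b+\lambda a$ if and
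only if $\lambda-\lambda_p\ge(c_i-p_i)/a_i$ for both $i$. Hence the critical
value of $\sigma$ in $\X_\ell$ is
\begin{equation}
\label{eqn:push}
\alpha_\sigma=\lambda_p+\min_{c\in\crit(\sigma)}\ \max_{i=1,2}\
\frac{c_i-p_i}{a_i}.
\end{equation}

\section{Stability}
\label{sec:stability}

The stability theorem for $\Phi$ \cite[Thm.~2]{CFKLW} needs no simplification,
and we recall its argument only for completeness. The matching distance is
$d_{match}(\X,\Y):=\sup_\ell\hat\ell\,d_B(\X_\ell,\Y_\ell)$. For bi-filtrations
of size at most $n$, internal stability gives
$|\Phi_\X-\Phi_\Y|\le vn\,d_{match}(\X,\Y)$ at every point of $\Omega$. For any
rectangle $R$ we have $\mu(\Omega)=\mathrm{area}(R)^2/4$, and therefore
\[
\|\Phi_\X-\Phi_\Y\|_{L^2}\le
\tfrac12\,vn\cdot\mathrm{area}(R)\cdot d_{match}(\X,\Y).
\]

\section{Approximability}
\label{sec:approx}

The \emph{extent} $\rho\ge1$ of two bi-filtrations is the diameter, in the
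maximum norm, of the union of $R$ and all their critical points. Thus $\rho=1$
when the bounding box contains the critical points.

\begin{thm}
\label{thm:approx}
Let $\phi$ be admissible. There is a deterministic algorithm that takes
bi-filtrations $\X,\Y$ of size at most $n$ and extent $\rho$, together with
$\eps\in(0,1]$, and returns a number $r$ with
\[
r\le\langle\X,\Y\rangle_\Phi\le r+\eps
\]
in time $O(\rho^4n^{8+k}\eps^{-4})$.
\end{thm}

For $\eps>1$, one runs the algorithm with $\eps=1$. Throughout the proof,
$F:=\Phi_\X\Phi_\Y$ denotes the integrand.

\paragraph{Algorithm}
Set $N:=\lceil1000\,\rho v^2n^2/\eps\rceil$. Given $(p,q)\in\Omega$, round the
coordinates of $p$ down and those of $q$ up to multiples of $1/N$. The resulting
pair $(p^-,q^+)$ again lies in $\Omega$. The algorithm computes
\[
S:=\int_\Omega F(p^-,q^+)\,d\mu(p,q)
\]
and returns $r:=S-\eps/2$.

The number $S$ is a weighted sum of the values of $F$ at the
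$\binom{N+1}{2}^2\le N^4$ grid points of $\Omega$. The set of pairs that round to
a grid point $(x,y)$ is a product of two planar sets, one for each coordinate
$i$. The $i$-th set is a square of side $1/N$, or half of such a square if
$y_i-x_i=1/N$. So each coefficient of the sum is found in constant time. Each
value of $F$ takes time $O(n^k)$ by \eqref{eqn:lambda}, \eqref{eqn:push} and
efficiency. The total time is $O(N^4n^k)$, as claimed. It remains to prove that
$S$ is within $\eps/2$ of the kernel.

\paragraph{Variations}
The integrand is Lipschitz once the direction $a$ is counted among its
variables.

\begin{lemma}
\label{lemma:variation}
Let $(p,q),(p',q')\in\Omega$ span lines $\ell,\ell'$ with directions $a,a'$. If
$(p,q,a)$ and $(p',q',a')$ differ by at most $\delta$ in every coordinate, then
\[
|F(p,q)-F(p',q')|\le36\,\rho v^2n^2\delta.
\]
\end{lemma}

\begin{proof}
Let $m,m'$ be the weights of $\ell,\ell'$. By symmetry we may assume $m\le m'$,
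so that all coordinates of $a$ and $a'$ lie in $[m,1]$. We apply the identity
\[
\frac xy-\frac{x'}{y'}=\frac{x-x'}{y}+\frac{x'(y'-y)}{yy'}
\]
to \eqref{eqn:lambda} and to \eqref{eqn:push}. In \eqref{eqn:lambda}, the
numerators lie in $[0,2]$, the denominators are at least $1$, and each changes
by at most $2\delta$. So $\lambda_p$ and $\lambda_q$ change by at most
$6\delta$. In \eqref{eqn:push}, the numerators lie in $[-\rho,\rho]$, the
denominators are at least $m$, and each changes by at most $\delta$. A minimum
or maximum changes by no more than its arguments do, so \eqref{eqn:stability}
gives
\[
d_B(\X_\ell,\X_{\ell'})\le6\delta+\frac\delta m+\frac{\rho\delta}{m^2}
\le\frac{8\rho\delta}{m^2}.
\]
Put $f:=\phi_{\X_\ell}(\lambda_p,\lambda_q)$ and
$g:=\phi_{\Y_\ell}(\lambda_p,\lambda_q)$, and let $f',g'$ be the corresponding
values for $(p',q')$. Internal stability and the Lipschitz property yield
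\[
m^2|f-f'|\le m^2\,vn\Big(\frac{8\rho\delta}{m^2}+6\sqrt2\,\delta\Big)
\le17\rho vn\delta,
\]
and the same bound holds for $m^2|g-g'|$. Finally, $f,g,f',g'\in[0,vn]$ and
$|m^2-m'^2|\le2\delta$, so
\begin{align*}
|F(p,q)-F(p',q')|&=|m^2fg-m'^2f'g'|\\
&\le m^2|f-f'|\,g+m^2|g-g'|\,f'+|m^2-m'^2|\,f'g'\\
&\le(17+17+2)\,\rho v^2n^2\delta.\qedhere
\end{align*}
\end{proof}

In particular, the bounded function $F$ is continuous on $\Omega$, hence
integrable.

\paragraph{Analysis}
For non-zero vectors $x$ and $y$, the triangle inequality through the point
$y/\norm{x}$ gives the standard estimate
\[
\left\lVert\frac{x}{\norm x}-\frac{y}{\norm y}\right\rVert_2
\le\frac{2\norm{x-y}}{\norm x}.
\]
Take $x=q-p$ and $y=q^+-p^-$, so that $\norm{x-y}\le2\sqrt2/N\le3/N$. It follows
that rounding changes the direction by at most
\[
\delta:=\frac{6}{N\norm{q-p}}.
\]
Rounding changes each coordinate of $p$ and $q$ by at most $1/N$, which is at
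most $\delta$ because $\norm{q-p}\le\sqrt2$. So Lemma~\ref{lemma:variation}
applies with this $\delta$. For fixed $p$, the point $q$ lies in a quarter disk
of radius $\sqrt2$ centered at $p$, and polar coordinates give
\[
\big|\langle\X,\Y\rangle_\Phi-S\big|
\le\frac{216\,\rho v^2n^2}{N}\int_\Omega\frac{d\mu}{\norm{q-p}}
\le\frac{216\,\rho v^2n^2}{N}\cdot\frac{\pi}{2}\sqrt2
\le\frac{500\,\rho v^2n^2}{N}\le\frac\eps2.
\]
This proves Theorem~\ref{thm:approx}.\qed

\section{Conclusions and future developments}
\label{sec:concl}

The proof adapts to any other fixed rectangle $R$: divide each side into $N$
parts, and only the constants change.

It also covers any fixed number $d\ge2$ of parameters, a case announced without
proof in~\cite[Sec.~6]{CFKLW}. Take $R=[0,1]^d$, base points with
$\sum_ib_i=0$, and $\hat\ell=\min_ia_i$. Formulas \eqref{eqn:lambda} and
\eqref{eqn:push} hold with sums and maxima over $d$ coordinates. We still have
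$\sum_ia_i\ge1$, so Lemma~\ref{lemma:variation} holds with a constant depending
on $d$. The function $1/\norm{x}$ is integrable over bounded subsets of $\R^d$,
so the error is again $O(\rho n^2/N)$. The grid has at most $N^{2d}$ points,
which gives the running time $O\big(n^k(\rho n^2/\eps)^{2d}\big)$.

We do not claim that these exponents are optimal. It would be interesting to
know how far quadrature rules of higher order can lower them for smooth feature
maps.

\section*{Appendix}
\appendix

\section{Details on critical points outside the bounding box}
\label{sec:appendix}

\paragraph{Overview}
Lemma~7 of~\cite{CFKLW} bounds $d_B(\X_\ell,\X_{\ell'})$ by a quantity that
depends only on the two lines. This presupposes bounded critical points. For a
single vertex with critical point $(C,C)$, $C>0$, and two lines through the
origin of weights $m\ne m'$, the distance is $C\,|1/m-1/m'|$, which is
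unbounded in $C$. We first show that no better analysis could have avoided such
a restriction. We then describe two situations in which the extent plays no
role.

\paragraph{Black-box algorithms}
Call an algorithm \emph{black-box} if it knows $v$ and $k$ and otherwise learns
about $\phi$ only by requesting values $\phi_\Z(x)$.

\begin{thm}
\label{thm:lower}
There is an $\eps>0$ for which no deterministic black-box algorithm finds $r$
with $r\le\langle\X,\X\rangle_\Phi\le r+\eps$ using a bounded number of
requests, for all admissible $\phi$ with $v=k=1$ and all $\X$ of size one.
\end{thm}

\begin{proof}
Let $h(x):=\max\{0,1-\norm x\}$ and
$\kappa:=\int_\Omega\hat\ell^2\,h(\lambda_p,\lambda_q)^2\,d\mu>0$, and set
$\eps:=\kappa/2$. Suppose that $Q$ requests always suffice.

We use homology in degree $0$. For a non-empty mono-filtration $\Z$, let
$\beta(\Z)$ be its smallest critical value. This is the earliest birth time of a
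class that never dies, so $|\beta(\Z)-\beta(\Z')|\le d_B(\Z,\Z')$.

Let $\X$ be one vertex with critical point $(C,C)$, where $C\ge6$, and run the
algorithm with the zero feature map. Its output satisfies $r\le0$. Let $B$ be
the set of the at most $Q$ numbers $\beta(\Z)$ arising from its requests, and
define
\[
\phi_\Z(x):=h(x)\cdot\min\{1,\mathrm{dist}(\beta(\Z),B)\},
\]
with $\phi_\Z:=0$ for empty $\Z$. This map is admissible with $v=k=1$. It
vanishes on all requests, so the algorithm returns the same $r$ for it.

By \eqref{eqn:push} and $0\le\lambda_p\le2$, we have
$C-1\le\hat\ell\,\beta(\X_\ell)\le C+2$. Fix $s\in B$. If
$|\beta(\X_\ell)-s|<1$, then $|\hat\ell s-C|\le3$. This forces $s\ge C-3$ and
confines $\hat\ell$ to an interval of length $6/s\le12/C$. Now $\hat\ell$ is the
sine of the angle, at most $\pi/4$, between $\ell$ and the nearer axis. So for
each $p$, the point $q$ is confined to two sectors of angle $O(1/C)$.
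Consequently $\phi_{\X_\ell}=h$ outside a subset of $\Omega$ of measure
$O(Q/C)$, and $\langle\X,\X\rangle_\Phi\ge\kappa-O(Q/C)$. For large $C$ this
exceeds $\eps\ge r+\eps$, a contradiction.
\end{proof}

\paragraph{The scale-space feature map}
The principal admissible example in~\cite{CFKLW} is the map of~\cite{RHBK},
\[
\phi_\Z(x)=\frac1{4\pi t}\sum_z
\Big(e^{-\norm{x-z}^2/4t}-e^{-\norm{x-\bar z}^2/4t}\Big).
\]
Here $t>0$ is fixed, $z$ runs over the finite off-diagonal points of the
diagram, and $\bar z=(z_2,z_1)$. For this map, one can bound the extent by
preprocessing the input.

Given $T>2$, replace each coordinate of each critical point by the nearest
number in $[-T-3,T+3]$. This monotone operation produces bi-filtrations that
agree with the given ones on $(-T-3,T+3)^2$. For $(p,q)\in\Omega$ we have
$|b_i|=|p_i-\lambda_pa_i|\le2$. So the slices are unchanged for $|\lambda|\le T$,
and their diagrams are unchanged inside $(-T,T)^2$. A diagram has at most $n$
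other finite off-diagonal points. These and their mirror images are at distance
at least $T-2$ from $(\lambda_p,\lambda_q)\in[0,2]^2$. The kernel therefore
changes by $O(n^2e^{-(T-2)^2/4t})$, which is at most $\eps/4$ for a suitable
$T=O(\sqrt{\log(2n/\eps)})$.

Now apply Theorem~\ref{thm:approx} with error $\eps/2$ and $\rho\le2T+6$, and
subtract $\eps/4$ from the output. This gives a valid $r$ in time
$O(n^{8+k}\eps^{-4}\log^2(2n/\eps))$, wherever the critical points lie.

\paragraph{Random sampling}
For any admissible $\phi$ and any input, $0\le F\le v^2n^2$ and
$\mu(\Omega)=1/4$. Given $\eta\in(0,1)$, let $S$ be the average of $F/4$ over
$\lceil v^4n^4/(\eta\eps^2)\rceil$ independent uniform points of $\Omega$. By
Chebyshev's inequality, $r:=S-\eps/2$ is valid with probability at least
$1-\eta$. Thus ordinary Monte Carlo integration runs in time independent of
$\rho$, at the price of a probabilistic guarantee.

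\end{document}
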